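# Multi-Agent Coverage Control without a Coordinator: The Optimal Approximation Ratio of Every Communication Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much coverage is lost when agents learn an unknown density without a central coordinator. The agents take private noisy measurements and exchange messages over a fixed directed network. They have neither a common clock nor common randomness, and regret is charged at every step, including travel. For $N$ agents with identical sensors, the best approximation ratio that can be guaranteed with sublinear regret, over all environments and densities, is exactly
$$\max\Big\{1-\prod\nolimits_\ell\big(1-N_\ell/N\big)\Big\}.$$
The maximum is over all splits of the team into squads, of sizes $N_\ell$, such that each squad is reachable from a single agent. We attain this ratio with expected approximated regret $O(\sqrt T)$. For any larger ratio, some environment forces linear worst-case regret on every algorithm, whatever its computing power. With no links the ratio is $1-(1-1/N)^N$, so the greedy ratio survives the removal of all communication and cannot be improved. For heterogeneous sensors the optimal ratio is $1-(1-1/r)^r$, where $r$ is the number of source components of the network. We attain it with regret $O(T^{4/5})$ when the horizon is known.

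**Keywords:** Multi-agent coverage control, decentralized learning, approximated regret, information-theoretic lower bounds

## 1 Introduction

Multi-agent coverage control (MAC) asks a team of mobile sensors to cover as much of a density as possible. For a known density, the classical tools are Lloyd iterations (Cortés et al., 2004) and greedy submodular maximization (Nemhauser et al., 1978). When the density must be learned from noisy measurements, performance is measured by regret. Wei et al. (2021, 2026) analyze regret for Voronoi-type coverage, and Prajapat et al. (2022) compete with a $1-1/e$ fraction of the global optimum. Zhang, Ma and Li (2024) also charge for the transient paths between destinations. Given an $\alpha$-approximate oracle, their algorithm MAC-DT has $\widetilde O(\sqrt T)$ regret against an $\alpha$ fraction of the optimum.

MAC-DT needs a coordinator that pools all measurements, and its authors leave decentralization as an open problem. In their theorem the ratio $\alpha$ is purely computational: an exact oracle gives $\alpha=1$. We show that without the coordinator, $\alpha$ has an information-theoretic ceiling set by the communication network, and we compute this ceiling for every network.

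The ceiling is caused by learning. If the density were known, all agents could compute the same optimal configuration and walk to their places in silence. With noisy data, different agents may favor different configurations, and a mixture of good configurations can be poor.

**Our contribution:** We consider agents that have independent random seeds, start at unknown times, and learn about one another only through a fixed directed network $H$.

- For identical sensors, we give an algorithm whose expected regret against the ratio $\alpha^\star(H)$ of Definition 1 is $O(\sqrt T)$, with travel included and with polynomial constants (Theorem 1).
- We prove that no larger ratio can be guaranteed over all environments and densities (Theorem 2). This holds for one-hop sensing, for start times spread over an arbitrarily small fixed fraction of the horizon, and with any fixed number of advice bits from an omniscient helper.
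- For heterogeneous sensors, we show that the optimal ratio depends only on the number of source components of $H$ (Theorem 3).

**Other related works.** Decentralized coverage schemes include those of Yazıcıoğlu et al. (2017), Nakamura et al. (2022) and Mendoza et al. (2026). The closest results on networks are by Gharesifard and Smith (2018) and Grimsman et al. (2019), who bound the ratio of the greedy rule in terms of an information graph. Gairing (2009) obtains the ratio $1-1/e$ for equilibria of covering games. These bounds concern particular rules and a known objective, whereas ours concern all algorithms.

In multi-player bandits, Bubeck et al. (2021) obtain $\widetilde O(\sqrt T)$ regret without communication by using common randomness. Liu and Sellke (2022) find a topological obstruction to gap-dependent rates in that model.

Our lower bound borrows three ideas. The environment is a weighted version of Feige's (1998) partition system. Fixed-point arguments were used against replicable learning by Chase et al. (2023) and Dixon et al. (2023). Finner's (1992) inequality was used to limit correlations in networks by Renou et al. (2019).

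Our algorithm extends the standard analysis of independent rounding for coverage (Ageev and Sviridenko, 2004; see also Collet and Korman, 2018). Its episode analysis follows the pattern of Simchi-Levi and Xu (2022).

## 2 Problem Setup and Preliminaries

### 2.1 Multi-agent Coverage Control

We use the graph model of Zhang, Ma and Li (2024), with a worst-case density in place of their Gaussian process prior. There are $N\ge2$ agents on a strongly connected directed graph $G=(V,E)$ of diameter $D$. In one step an agent crosses an edge or stays put.

At vertex $v$, agent $i$ covers a *footprint* $s_i(v)\subseteq V$, with $v\in s_i(v)$ and $|s_i(v)|\le K$. The graph and the footprints form the *environment*, which is known. The sensors are *identical* if $s_i$ does not depend on $i$.

The density $w\in[0,1]^V$ is unknown. For a configuration $a\in V^N$, let
$$f_w(a)=\sum_{v\in\bigcup_i s_i(a_i)}w(v),\qquad \mathrm{OPT}(w)=\max_a f_w(a).$$
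At each step an agent chooses a vertex $v$ in its current footprint and observes $w(v)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. Agents do not sense one another. If $a^t$ is the team's configuration at step $t$, the $\alpha$-approximated regret is
$$R^\alpha(T,w)=\alpha T\,\mathrm{OPT}(w)-\sum_{t=1}^Tf_w(a^t).$$

### 2.2 Communication and Asynchrony

The network $H$ is a known directed graph on $[N]=\{1,\dots,N\}$. At each step an agent may send arbitrary messages to its out-neighbors. Those that are switched on receive them at the next step.

Agent $i$ is switched on at step $1-\tau_i$, at a fixed initial vertex. The integer *head start* $\tau_i\ge0$ is unknown. Its *age* at step $t$ is $t+\tau_i$. An agent's decisions are measurable functions of its index, the known problem data, its private random seed, and its own history of measurements and messages. The history is indexed by age, so the agent has no access to $t$. Seeds are independent.

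Say that $l$ *informs* $i$ if $l=i$ or $H$ has a directed path from $l$ to $i$. A *source component* is a strongly connected component of $H$ that no edge enters. Choose one *leader* in each source component. Let $\mathcal L$ be the set of leaders and $r=|\mathcal L|$.

Every agent is informed by some leader, and no leader is informed by another leader. By transitivity, any agents with a common informer are all informed by one leader.

**Definition 1.** An *assignment* $\pi$ maps each agent to a leader that informs it. The *squad* of leader $\ell$ is $\pi^{-1}(\ell)$, and it contains $\ell$. Define
$$\alpha^\star(H)=\max_\pi\Big\{1-\prod_{\ell\in\mathcal L}\Big(1-\frac{|\pi^{-1}(\ell)|}{N}\Big)\Big\}.$$

## 3 Algorithm Design

We now describe multi-agent coverage with independent squads (MAC-IS, Algorithm 1), for identical sensors. Fix a maximizing assignment, let $N_\ell$ be its squad sizes, and write $\alpha^\star=\alpha^\star(H)$.

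**A Private Objective for Each Squad.** Put $q_\ell=1$ if $r=1$. Otherwise put
$$q_\ell=\frac{\log(1-N_\ell/N)}{\log(1-\alpha^\star)}.$$
In both cases $q_\ell\in(0,1]$, $\sum_\ell q_\ell=1$, and $(1-N_\ell/N)^{1/q_\ell}=1-\alpha^\star$.

Let $X_\ell\subseteq[0,1]^V$ be the convex hull of the indicator vectors of the sets that $N_\ell$ agents can cover. A *plan* $x\in X_\ell$ lists the coverage probabilities of a random squad configuration. Leader $\ell$ tries to maximize
$$\Psi_{\ell,w}(x)=\sum_vw(v)\,\psi_\ell(x(v)),\qquad \psi_\ell(y)=q_\ell\big(1-(1-y)^{1/q_\ell}\big).$$
On $[0,1]$ the function $\psi_\ell$ is increasing, concave and continuously differentiable, and $0\le\psi_\ell(y)\le y$.

**Planning with a Barrier.** Write $n=N_\ell$. The leader works in episodes $k=1,2,\dots$ of length $L_k=2^k$ on its own clock. Given an estimate $\hat w_k\in[0,1]^V$, it computes
$$x_k=\arg\max_{x\in X_\ell}\Big\{\Psi_{\ell,\hat w_k}(x)+\gamma_k\sum_v\log x(v)\Big\},\tag{1}$$
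where
$$\gamma_k=12\,\sigma nK\sqrt{\frac{\log(2|V|)}{|V|L_k}}+\frac{64\,n|V|(D+K)}{L_k}.$$
Since $v\in s_i(v)$, the set $X_\ell$ contains a strictly positive vector. Hence $x_k$ exists, is unique and is strictly positive.

**Time Sharing.** By Carathéodory's theorem, $x_k$ is a mixture of at most $|V|+1$ squad configurations. Replace a configuration of weight $\lambda$ by its $n$ cyclic shifts, each of weight $\lambda/n$. The shifts cover the same set, and they let the leader occupy every position in turn.

Lay out the resulting configurations as half-open arcs of a circle of length one, with lengths equal to their weights. Draw $U$ uniformly from $[0,1)$. The *target* at step $u$ of the episode is the configuration whose arc contains $U+u/L_k$ modulo one.

Given $x_k$, the target at any fixed step covers $v$ with probability exactly $x_k(v)$. A *run* is a maximal block of consecutive steps of an episode that use the same arc. Each arc yields at most two runs, and an episode has at most $n(|V|+1)+1\le3N|V|$ runs.

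**Path Planning and Sample Selection.** Agents follow shortest paths to their target positions. During a run, the leader cycles through the vertices of its footprint once it has arrived. In transit it measures its own vertex. It uses only its own measurements, so one-way links suffice.

> **Algorithm 1: Multi-agent Coverage with Independent Squads (MAC-IS)**
>
> *Leader $\ell$* sets $\hat w_1=0$. For episodes $k=1,2,\dots$:
> 1. Compute the plan $x_k$ by (1), build the circle, and draw $U$.
> 2. For $L_k$ steps, announce the current target with a local time stamp, measure, and move toward the target.
> 3. Set $\hat w_{k+1}(v)$ to the mean of this episode's measurements of $v$, clipped to $[0,1]$, or to $0$ if there are none.
>
> *Every agent* forwards, at each step, the newest announcement it holds from each leader.
>
> *Every non-leader* moves toward its position in the newest target from its own leader, and stays put if it has none.

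**Remark 1.** If $H$ has no links, each agent is its own squad and $q_\ell=1/N$. All agents then run the same program and need no identifiers. Problem (1) becomes a concave program in $|V|$ mixture weights, and no coverage oracle is needed. For large squads, (1) can take exponential time. This is to be expected, since beating $1-1/e$ by a constant is NP-hard (Feige, 1998).

## 4 Main Result

**Theorem 1 (achievability).** Assume identical sensors. For every network $H$, environment, density $w\in[0,1]^V$, choice of head starts and horizon $T$, Algorithm 1 satisfies
$$\mathbb E\,R^{\alpha^\star(H)}(T,w)\le\underbrace{136\,\sigma NK\sqrt{|V|\,T\log(2|V|)}}_{\text{learning}}+\underbrace{C\,N|V|(|V|+NK)(D+K+N)\log(2T)}_{\text{transients}},$$
where $C$ is an absolute constant. The algorithm does not use $T$.

For the converse we allow extra help. An algorithm with *$b$ bits of advice* gives every agent, at switch-on, the same string $z\in\{0,1\}^b$. The string may depend on $w$, the head starts, all seeds and all future noise. A common $b$-bit seed is a special case.

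**Theorem 2 (impossibility).** Fix a network $H$, numbers $\varepsilon,\rho>0$, and an integer $b\ge0$. There is an undirected graph of diameter at most $3$, with closed one-hop neighborhoods as footprints, that has the following property. For every $\sigma>0$, every $T\ge1$, and every algorithm, even one that knows $T$ and has $b$ bits of advice, there are a density $w$ with $\mathrm{OPT}(w)=1$ and head starts $\tau_i\le\rho T$ such that
$$\mathbb E\sum_{t=1}^Tf_w(a^t)\le\big(\alpha^\star(H)+\varepsilon\big)T.$$

**Theorem 3 (heterogeneous sensors).** Let $H$ have $r$ source components, and let $\alpha_r=1-(1-1/r)^r$.

(a) For arbitrary footprints and known $T$, some algorithm has $\mathbb E\,R^{\alpha_r}(T,w)\le C'T^{4/5}$ for all densities and head starts. Here $C'$ depends only on $N$, $\sigma$ and the environment.

(b) Theorem 2 holds with $\alpha_r$ in place of $\alpha^\star(H)$ when leaders have one-hop footprints and all other agents cover only their own vertex.

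Call $\alpha$ *achievable* on $H$ for a class of environments if each of them admits algorithms with expected $\alpha$-approximated regret at most $o(T)$, uniformly over densities and head starts. The three theorems give the following.

**Corollary 1.** The largest achievable ratio is $\alpha^\star(H)$ for identical sensors and $1-(1-1/r)^r$ for arbitrary sensors. Each equals one if and only if some agent informs the whole team.

**Remark 2.** The graph in Theorem 2 is large, but it depends on neither $T$ nor $\sigma$. The loss is therefore not caused by a shortage of samples. The bad density depends on the algorithm and on $T$, so the theorem concerns uniform guarantees, not averages over a prior.

**Remark 3.** Some restriction on common randomness is necessary. With a long enough common seed drawn independently of $w$, replicable estimation lets all agents compute the same rounded density with high probability (Impagliazzo et al., 2022). Theorem 2 still applies to each fixed value of such a seed. For perfectly synchronized teams we make no claim about cumulative regret. However, Lemma 4 below shows that even then, for each $t$, some density holds the expected coverage at step $t$ to at most $\alpha^\star(H)+\varepsilon$.

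### 4.1 Proof Sketches

Theorem 1 has three steps: decoupling the squads, bounding each leader's learning error, and counting transient steps. Theorem 2 rests on a bound for a single moment in time. Omitted proofs are in the appendix.

**Decouple the squads.** The first lemma explains why squads never need to agree with one another.

**Lemma 1.**

(i) Suppose the squads draw their configurations independently, and squad $\ell$ covers $v$ with probability $x_\ell(v)$. Then the expected coverage is at least $\sum_\ell\Psi_{\ell,w}(x_\ell)$.

(ii) For every leader, $\max_{X_\ell}\Psi_{\ell,w}\ge q_\ell\,\alpha^\star\,\mathrm{OPT}(w)$.

*Proof.* By the weighted arithmetic–geometric mean inequality,
$$1-\prod_\ell(1-x_\ell(v))\ge1-\sum_\ell q_\ell(1-x_\ell(v))^{1/q_\ell}=\sum_\ell\psi_\ell(x_\ell(v)).$$
Multiplying by $w(v)$ and summing gives (i).

For (ii), take a uniformly random set of $N_\ell$ coordinates of an optimal configuration. Every vertex covered by the optimum is then covered with probability at least $N_\ell/N$. Finally, $\psi_\ell$ is increasing and $\psi_\ell(N_\ell/N)=q_\ell\alpha^\star$. ∎

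**Bound the learning error.** The regret window may start at any age, so we need a bound for each individual episode.

**Lemma 2.** For every leader $\ell$ and episode $k$,
$$\mathbb E\big[\max\nolimits_{X_\ell}\Psi_{\ell,w}-\Psi_{\ell,w}(x_k)\big]\le4|V|\gamma_k.$$

**Bound the transients.** Targets change rarely, so agents are almost always where their leader wants them.

**Lemma 3.** At most $3N^2|V|(D+N)(\log_2T+2)$ pairs $(i,t)\in[N]\times[T]$ have agent $i$ away from its position in its leader's current target.

**Force disagreement.** The hard environment has $m$ families of stations. The density controls the quality of each family, and at least one family always gives perfect coverage. Different families cover statistically independent parts of the density.

An agent's behavior depends continuously on the density. A fixed-point argument therefore yields a density at which every agent is unlikely to choose any particular useful family. At that density, agents without a common informer almost never choose the same family. This breaks the team into independent squads.

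For a nonempty set $\mathcal B\subseteq[N]$ of agents with large sensors, define
$$\alpha_{\mathcal B}=\max_\pi\Big\{1-\prod_{\ell}\Big(1-\frac{|\pi^{-1}(\ell)\cap\mathcal B|}{|\mathcal B|}\Big)\Big\}.$$
Then $\alpha_{[N]}=\alpha^\star(H)$ and $\alpha_{\mathcal L}=\alpha_r$. The environment $\mathcal E(m,\mathcal B)$ is constructed in Appendix C.

**Lemma 4.** Let $m\ge(N2^b)^2$ and
$$\delta_m=2^N N2^b\big(N2^b/\sqrt m\big)^{1/(N-1)}.$$
Run any algorithm with $b$ bits of advice in $\mathcal E(m,\mathcal B)$. Observe it when the agents' ages are independent random variables with given laws of finite support. There is a density $w$, with total mass and $\mathrm{OPT}(w)$ both equal to one, for which the following holds with probability at least $1-\delta_m$: for every advice string, the coverage is at most $\alpha_{\mathcal B}+N/\sqrt m$.

## 5 Examples

### 5.1 Networks

| Network | Identical sensors | Arbitrary sensors |
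|---|---|---|
| No links | $1-(1-1/N)^N$ | $1-(1-1/N)^N$ |
| $r$ equal strongly connected groups, no links between them | $1-(1-1/r)^r$ | $1-(1-1/r)^r$ |
| One isolated agent, the rest strongly connected | $1-(N-1)/N^2$ | $3/4$ |
| Three leaders and three followers, each follower hearing a different pair of leaders | $13/18$ | $19/27$ |
| A directed spanning tree | $1$ | $1$ |

In the fourth row the best squad sizes are $3,2,1$. Any two followers have a common informer, but the three together have none. This is why the lower bound needs more than pairwise independence.

More generally, let $p$ be the largest fraction of the team that one agent informs. Then
$$1-(1-p)e^{p-1}\le\alpha^\star(H)\le1-(1-p)/e.$$
For the left inequality, form one squad of fraction $p$ and apply $1-x\le e^{-x}$ to the others. For the right inequality, use $1-x\ge(1-p)^{x/p}$ on $[0,p]$ and $(1-p)^{1/p}\ge(1-p)/e$. So a large team beats $1-1/e$ by a constant exactly when one agent reaches a constant fraction of it.

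### 5.2 Coverage on a Line

The exact constant requires a rich environment, but linear regret already occurs on a path.

**Proposition 1.** Let $G$ be the undirected path on $3N+1$ vertices with one-hop footprints, and suppose no agent informs the whole team. For every $\rho\in(0,1]$, every $T$ and every algorithm without advice, there are a density and head starts $\tau_i\le\rho T$ such that $\mathbb E\,R^1(T,w)\ge2^{-N-4}\rho T$.

## 6 Conclusion and Future Works

For agents with no common clock or randomness, we found the optimal worst-case approximation ratio of every fixed directed network, for both identical and heterogeneous sensors. For identical sensors it is attained with $O(\sqrt T)$ expected approximated regret, including transient behavior.

Several questions remain. We do not know the best regret rates at these ratios, or the optimal ratio for a specific geometry such as a planar grid. Our algorithms do not exploit smoothness of the density, and they do not handle safety constraints.

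## Appendix

**Notations.** In Appendix A we fix a leader, drop the index $\ell$, and let $n$ be its squad size. Write $\Psi=\Psi_w$ and $\hat\Psi_k=\Psi_{\hat w_k}$, and set
$$g(x)=\max_X\Psi-\Psi(x),\qquad W_k(x)=\sum_v\frac{x(v)}{x_k(v)},\qquad \theta_k=\frac{8n|V|(D+K)}{L_k}.$$
Note that $\gamma_k\ge8\theta_k$, $\gamma_{k+1}\ge\gamma_k/2$ and $\gamma_1\ge1$.

### A Proof of Lemma 2 and Lemma 3

**Lemma 5.** If $x_k(v)\ge\theta_k$, the leader measures $v$ at least $L_kx_k(v)/(2nK)$ times in episode $k$.

*Proof.* Take a configuration of weight $\lambda$ in the mixture that covers $v$. In one of its shifts the leader's footprint contains $v$. That arc is used for at least $L_k\lambda/n-1$ steps, in at most two runs.

In a run of length $h$, the leader is at its target for at least $h-D$ steps. It therefore measures $v$ at least $(h-D-K+1)/K$ times. So the arc contributes at least $(L_k\lambda/n-2(D+K))/K$ measurements.

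At most $2|V|$ configurations are involved, and their weights sum to $x_k(v)$. The total is thus at least
$$\frac{L_kx_k(v)}{nK}-\frac{4|V|(D+K)}{K}\ge\frac{L_kx_k(v)}{2nK}.\qquad∎$$

**Lemma 6.** There is a random variable $Z_k\ge0$ with $\mathbb EZ_k\le\gamma_k|V|/8$ such that, for all $x\in X$,
$$|\hat\Psi_{k+1}(x)-\Psi(x)|\le\tfrac18\gamma_kW_k(x)+Z_k.$$

*Proof.* Condition on the earlier episodes and on $U$. This fixes the leader's route and evaluation points in episode $k$.

If $x_k(v)\ge\theta_k$, let $\zeta_v\sim\mathcal N(0,1)$ be the standardized error of the empirical mean at $v$. Clipping does not increase the error. Lemma 5 and the inequality $yz\le\gamma_ky^2/8+2z^2/\gamma_k$ give
$$|\hat w_{k+1}(v)-w(v)|\le\frac{\sigma|\zeta_v|\sqrt{2nK/L_k}}{\sqrt{x_k(v)}}\le\frac{\gamma_k}{8x_k(v)}+\frac{4nK\sigma^2\zeta_v^2}{\gamma_kL_k}.$$
If $x_k(v)<\theta_k$, set $\zeta_v=0$. The error is at most $1\le\gamma_k/(8x_k(v))$, so the last bound still holds.

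Multiply by $\psi(x(v))\le x(v)$ and sum, using $\sum_vx(v)\le nK$. This proves the inequality with
$$Z_k=\frac{4(\sigma nK)^2\max_v\zeta_v^2}{\gamma_kL_k}.$$
Since $\mathbb E\exp(\zeta_v^2/4)\le\sqrt2$, Jensen's inequality gives $\mathbb E\max_v\zeta_v^2\le4\log(2|V|)$. Also $\gamma_k^2\ge144(\sigma nK)^2\log(2|V|)/(|V|L_k)$. Hence $\mathbb EZ_k\le\gamma_k|V|/9$. ∎

*Proof of Lemma 2.* For $x\in X$, first-order optimality in (1) and concavity of $\hat\Psi_k$ give
$$\gamma_k\big(W_k(x)-|V|\big)\le\langle\nabla\hat\Psi_k(x_k),x_k-x\rangle\le\hat\Psi_k(x_k)-\hat\Psi_k(x).$$
Define
$$\xi_k=\sup_{x\in X}\big\{|\hat\Psi_k(x)-\Psi(x)|-g(x)/4\big\}\ge0.$$
Then $\hat\Psi_k(x_k)-\hat\Psi_k(x)\le\frac54g(x)-\frac34g(x_k)+2\xi_k$. Therefore
$$\gamma_kW_k(x)+\tfrac34g(x_k)\le\gamma_k|V|+\tfrac54g(x)+2\xi_k.\tag{2}$$
Substituting (2) into Lemma 6, and using $5/32\le1/4$, gives
$$\xi_{k+1}\le\tfrac18\gamma_k|V|+\tfrac14\xi_k+Z_k.$$
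We have $\xi_1\le|V|\le\gamma_1|V|$. If $\mathbb E\xi_k\le\gamma_k|V|$, then $\mathbb E\xi_{k+1}\le\gamma_k|V|/2\le\gamma_{k+1}|V|$. So $\mathbb E\xi_k\le\gamma_k|V|$ for all $k$.

Finally, take $x$ in (2) to be a maximizer of $\Psi$. This gives $\mathbb Eg(x_k)\le\frac43\cdot3\gamma_k|V|$. ∎

*Proof of Lemma 3.* The window $[1,T]$ contains at most $\log_2T$ complete episodes of a given leader, and it meets at most two more. It therefore meets at most $3N|V|(\log_2T+2)$ of that leader's runs.

All agents are on during the window. An announcement thus reaches every squad member within $N-1$ steps, and the member arrives within $D$ more. So each agent is off target for at most $D+N$ steps of each run inside the window. Summing over agents proves the claim. ∎

### B Proof of Theorem 1

Fix $w$ and the head starts. Let $\bar a^t$ be the team configuration formed by the leaders' targets at step $t$. Let $x_{\ell,t}$ be the plan of leader $\ell$ at that step.

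A leader's targets depend only on its own seed and noise, so different leaders' targets are independent. The target of leader $\ell$ covers $v$ with probability $\mathbb Ex_{\ell,t}(v)$. Lemma 1(i) and Jensen's inequality give
$$\mathbb Ef_w(\bar a^t)\ge\sum_\ell\Psi_{\ell,w}(\mathbb Ex_{\ell,t})\ge\sum_\ell\mathbb E\Psi_{\ell,w}(x_{\ell,t}).$$

Every age in episode $k$ is less than $2L_k$, and every age at step $t$ is at least $t$. So the episode in progress has $L_k\ge t/2$. Lemma 1(ii), Lemma 2, and the identities $\sum_\ell q_\ell=1$ and $\sum_\ell N_\ell=N$ now yield
$$\alpha^\star\mathrm{OPT}(w)-\mathbb Ef_w(\bar a^t)\le48\sqrt2\,\sigma NK\sqrt{\frac{|V|\log(2|V|)}{t}}+\frac{512\,N|V|^2(D+K)}{t}.$$
Sum over $t$, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}t^{-1}\le1+\log T$.

Each off-target agent lowers the coverage by at most $K$ relative to $\bar a^t$. By Lemma 3, this adds at most $3N^2K|V|(D+N)(\log_2T+2)$ to the regret. The theorem follows. ∎

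### C Proof of Lemma 4 and Theorem 2

**The environment $\mathcal E(m,\mathcal B)$.** Put $n=|\mathcal B|$. There are two kinds of vertices.

- *Stations* are pairs $(j,c)\in[m]\times[n]$. Those with first coordinate $j$ form *family $j$*.
- *Sites* are pairs $(y,d)$ with $y\in\{0,1,\dots,n\}^m\setminus\{0\}$ and $d\in[m]$.

The stations form a clique. Site $(y,d)$ is adjacent to station $(j,y_j)$ whenever $y_j\ne0$. The diameter is at most $3$. Agents in $\mathcal B$ cover their closed one-hop neighborhood, and the others cover only their own vertex.

For $p\in[0,1]^m$ with $\max_jp_j=1$, let $w_p$ vanish on stations, and set
$$w_p(y,d)=\frac1m\prod_j\nu_j(y_j),\qquad \nu_j(0)=1-p_j,\qquad \nu_j(c)=\frac{p_j}{n}\quad(c\in[n]).$$
Thus $w_p$ is a probability distribution under which the coordinates $y_j$ are independent. Three facts follow.

- **(F1)** $\mathrm{OPT}(w_p)=1$. To attain it, place $\mathcal B$ on the $n$ stations of a family with $p_j=1$.
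- **(F2)** An agent at a site, or an agent outside $\mathcal B$, covers weight at most $1/m$. An agent of $\mathcal B$ at a station of family $j$ covers weight $p_j/n$.
- **(F3)** If $n_j$ agents of $\mathcal B$ stand in family $j$, for each $j\in J$, these agents together cover weight at most $1-\prod_{j\in J}(1-n_j/n)$.

**Representing an execution.** For each agent $l$, draw in advance a table with an independent $\mathcal N(w(v),\sigma^2)$ measurement for every vertex $v$ and every age up to the largest under consideration. Let $\omega_l$ consist of this table, the agent's seed and its current age.

The informers of agent $i$ receive messages only from one another, and no rule refers to global time. Hence, for a fixed advice string, the position of agent $i$ is a function of $(\omega_l:l\text{ informs }i)$. This function does not depend on $w$.

If the ages are independent, so are $\omega_1,\dots,\omega_N$. Their joint law is continuous in $w$ in total variation, because the tables are finite and $\sigma>0$.

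*Proof of Lemma 4.* Let $\mathbb P_p$ denote probability under $w_p$. Let $E_{ij}$ be the event that, for at least one advice string, agent $i$ is at a station of family $j$. Put
$$h_j(p)=\sum_i\mathbb P_p(E_{ij}).$$
Each $h_j$ is continuous. An agent has at most $2^b$ possible positions, so $\sum_jh_j(p)\le N2^b$.

*Step 1: choose the density.* For $\lambda$ in the probability simplex of $\mathbb R^m$, let $p=\lambda/\max_j\lambda_j$. Let $B_j$ be the closed set of $\lambda$ at which $p_jh_j(p)=\max_{j'}p_{j'}h_{j'}(p)$.

If this maximum is positive, it is attained at an index with $\lambda_j>0$. If it is zero, it is attained at every index. So Lemma 7 applies, and it gives a $p$ at which all the numbers $p_jh_j(p)$ are equal. They are then at most $N2^b/m$.

Fix this $p$ and take $w=w_p$. Call family $j$ *useful* if $p_j\ge1/\sqrt m$. Every useful family satisfies
$$h_j\le\beta:=N2^b/\sqrt m\le1.$$

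*Step 2: agreement requires a common informer.* Let $S$ be a nonempty set of agents with no common informer. Then $|S|\ge2$, and each $\omega_l$ affects at most $|S|-1$ of the events $E_{ij}$, $i\in S$. For useful $j$, Lemma 8 gives
$$\mathbb P_p\Big(\bigcap_{i\in S}E_{ij}\Big)\le h_j^{|S|/(|S|-1)}\le h_j\,\beta^{1/(N-1)}.$$
Sum over useful $j$ and over at most $2^N$ sets $S$. The total is at most $\delta_m$. Outside an event of this probability, the following holds for every advice string: in each occupied useful family, the agents standing there have a common informer.

*Step 3: bound the coverage.* Suppose this holds, and fix an advice string. For each occupied useful family, assign all its agents to one leader that informs them. Assign every other agent to any leader that informs it. This defines an assignment $\pi$.

Let $n_j$ count the agents of $\mathcal B$ in the useful family $j$. For each leader $\ell$,
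$$\prod_{j\text{ assigned to }\ell}\Big(1-\frac{n_j}{n}\Big)\ge1-\sum_{j\text{ assigned to }\ell}\frac{n_j}{n}\ge1-\frac{|\pi^{-1}(\ell)\cap\mathcal B|}{n}.$$
By (F3), the agents of $\mathcal B$ in useful families cover weight at most $\alpha_{\mathcal B}$. By (F2), each remaining agent adds at most $1/\sqrt m$. ∎

*Proof of Theorem 2 and Theorem 3(b).* Take $\mathcal B=[N]$ for Theorem 2 and $\mathcal B=\mathcal L$ for Theorem 3(b). Since $\delta_m\to0$, we can choose $m\ge(N2^b)^2$ with
$$N/\sqrt m+(1+1/\rho)^N\delta_m\le\varepsilon.$$
Given $T$ and an algorithm, let $M=\lfloor\rho T\rfloor$. Apply Lemma 4 with ages independent and uniform on $[T+M]$, and let $w$ be the resulting density.

Now draw the head starts independently and uniformly from $\{0,\dots,M\}$. At any step $t\le T$, the age vector lies in $[T+M]^N$ and takes each value with probability at most $(M+1)^{-N}$. Its law is therefore bounded by the law used in Lemma 4 times
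$$\Big(\frac{T+M}{M+1}\Big)^N\le(1+1/\rho)^N.$$
So the exceptional event of Lemma 4 has probability at most $(1+1/\rho)^N\delta_m$ at step $t$. Coverage never exceeds one, so its expectation is at most $\alpha_{\mathcal B}+\varepsilon$, however the advice is chosen.

Sum over $t$. Some fixed choice of head starts makes the sum no larger than its average. ∎

### D Proof of Theorem 3(a) and Proposition 1

*Proof of Theorem 3(a).* Fix any assignment. Put $n=\lceil T^{4/5}\rceil$ and $\eta=T^{-1/5}$. For $u\in\mathbb R^V$, let
$$\mu_u(a)\propto\exp(f_u(a)/\eta),\qquad a\in V^N.$$
This is the exponential mechanism of McSherry and Talwar (2007).

On switch-on, each leader $\ell$ visits every vertex and measures it $n$ times, obtaining empirical means $\hat w_\ell$. It draws one team configuration from $\mu_{\hat w_\ell}$. From then on it announces this configuration, and its squad members move to their own coordinates of it. All agents are in place after $O(T^{4/5})$ steps.

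Let $\Delta=\|\hat w_\ell-w\|_1$. Then $\mu_{\hat w_\ell}\ge e^{-2\Delta/\eta}\mu_w$ pointwise, so the two laws are within $2\Delta/\eta$ in total variation. Also $\mathbb E\Delta\le\sigma|V|/\sqrt n$. The leaders are independent, so their joint draw is within $2r\sigma|V|T^{-1/5}$ of $\mu_w^{\otimes r}$ in total variation.

Consider $a\sim\mu_w$. Let $x(v)$ be the probability that $a$ covers $v$, and let $x_\ell(v)$ be the probability that squad $\ell$'s part of $a$ covers $v$. Then $\sum_\ell x_\ell(v)\ge x(v)$. Under $\mu_w^{\otimes r}$, vertex $v$ is covered with probability
$$1-\prod_\ell(1-x_\ell(v))\ge1-\Big(1-\frac{x(v)}r\Big)^r\ge\alpha_r\,x(v),$$
by the arithmetic–geometric mean inequality and concavity.

The Gibbs variational principle gives $\sum_vw(v)x(v)\ge\mathrm{OPT}(w)-\eta N\log|V|$. Coverage lies in $[0,NK]$, so the expected $\alpha_r$-approximated regret is at most $O(T^{-1/5})$ per step once all agents are in place. Adding the initial $O(T^{4/5})$ steps proves the claim. ∎

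*Proof of Proposition 1.* Number the vertices $1,\dots,3N+1$. For $\theta\in[0,1]$, give weight $\theta/2$ to the first vertex, $(1-\theta)/2$ to the last, and $1$ to the others.

The *left tiling* occupies $2,5,\dots,3N-1$, and the *right tiling* occupies $3,6,\dots,3N$. Their values are $3N-1+\theta/2$ and $3N-1+(1-\theta)/2$. Any other configuration misses an interior vertex or both ends, so it has value at most $3N-1$ and loses at least $1/4$.

Let $M=\lfloor\rho T\rfloor$, $h=\lceil(M+1)/2\rceil$ and $I=\{h,\dots,M+1\}$. Suppose first that the ages are independent and uniform on $I$. Choose two leaders. Their informer sets are disjoint, so by the representation in Appendix C their positions are independent. Let $x_1(\theta)$ and $x_2(\theta)$ be their probabilities of standing at a vertex congruent to $2$ modulo $3$. These functions are continuous. There are three cases.

- If $x_1(1)+x_2(1)\le1$, then at $\theta=1$ the team is not in the left tiling with probability at least $1/2$.
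- If $x_1(0)+x_2(0)\ge1$, then at $\theta=0$ the team is not in the right tiling with probability at least $1/2$.
- Otherwise $x_1(\theta)+x_2(\theta)=1$ for some $\theta$. Exactly one of the two leaders is then at such a vertex with probability $x_1^2+x_2^2\ge1/2$, in which case the team is in neither tiling.

In each case some $\theta$ gives expected loss at least $1/8$. Fix it.

Now draw the head starts independently and uniformly from $\{0,\dots,M\}$. At each step $t\le h$, all ages lie in $I$ with probability at least $2^{-N}$. Given this event, they are independent and uniform on $I$. Losses are nonnegative and $\rho T/2\le h\le T$, so the expected regret is at least $2^{-N-4}\rho T$. Some fixed choice of head starts attains this bound. ∎

### E Auxiliaries

**Lemma 7 (Knaster, Kuratowski and Mazurkiewicz, 1929).** Let $B_1,\dots,B_m$ be closed subsets of the probability simplex in $\mathbb R^m$. Suppose every $\lambda$ in the simplex belongs to some $B_j$ with $\lambda_j>0$. Then $\bigcap_jB_j\ne\emptyset$.

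**Lemma 8 (Finner, 1992, for indicator functions).** Let $\omega_1,\dots,\omega_N$ be independent. Let each of the events $E_1,\dots,E_s$ be determined by a subset of these variables, and suppose each variable lies in at most $d$ of the subsets, where $d\ge1$. Then
$$\mathbb P\Big(\bigcap_iE_i\Big)\le\prod_i\mathbb P(E_i)^{1/d}.$$
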